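# HOW MANY LABELS IDENTIFY A REPRESENTATION? MINIMAX RATES AND TASK MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping tasks can identify latent blocks under nonlinear mixing, but identification does not say how many labels each task needs. For learners that choose which examples to label, we determine the minimax risk of block recovery for every support pattern and every label allocation, with no logarithmic gap. Rank the tasks containing a block by the information their labels carry. Each task then pays a regression rate whose dimension is that of the intersection of the supports ranked above it. Its own support size and smoothness do not enter its rate. A task can therefore separate a block long before the task itself can be learned. Choosing examples is essential. In an $n$-dimensional model of smoothness $s$, order $\varepsilon^{-2-2/s}$ chosen labels of the separating task suffice, whereas random examples require at least order $\varepsilon^{-n/(4s)}$. Our estimator searches for inputs that a task cannot tell apart. The same idea exchanges a latent block between two inputs with time and labels polynomial in the dimension, for every identifying pattern and without knowing the supports. It yields a label-only specificity certificate under arbitrary latent dependence.

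## 1 INTRODUCTION

A scientist with abundant labels for some outcomes may need one more outcome to separate the factors behind them. The new outcome is often expensive, and it may involve many factors that are of no interest. Learning to predict it can then be out of reach, although the ambiguity it must resolve is small. We ask: *how many labels of each task are necessary and sufficient to recover a latent block?*

Our starting point is Anonymous (2026). For injective task signatures, that paper characterizes the identifying support patterns and bounds block specificity by a fractional cover of population signature errors. It asks when a separating task helps at a fixed label budget, and its nonlinear experiments leave the answer unresolved. It also leaves open a certificate computed from labels alone.

Theorem 1 answers the budget question for learners that choose their examples. It gives matching upper and lower bounds for nonparametric mixing maps and heads, with no independence assumption. The optimal risk can be polynomially smaller than the bound obtained through signature errors. Theorem 7 shows that labelling random examples cannot attain it in general. Theorem 8 shows that the blocks of a given input can be computed in polynomial time whenever the pattern identifies them. Corollary 9 supplies the certificate.

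**What is borrowed, and what is new.** Population identification from sparse tasks or partial views is established (Lachapelle et al., 2023; Yao et al., 2024; Zheng et al., 2026; Park et al., 2026). Sharp multitask rates are known for a shared linear subspace (Cai et al., 2026). Finite-sample recovery is known for linear causal representations (Lee et al., 2026), and Chen et al. (2022) select source tasks actively for a linear representation. Finite-sample analyses of nonlinear ICA (Lyu & Fu, 2022; Jiang, 2026) do not treat overlapping supports with unequal budgets. To our knowledge, both the allocation law and the polynomial-time recovery of blocks under nonparametric mixing are new.

Several tools are classical. Chains of matched stimuli come from conjoint measurement (Luce & Tukey, 1964). Shu et al. (2020) derive disentanglement from matched pairs supplied to the learner, whereas our learner must construct them from noisy labels. We also use Fano's method (Tsybakov, 2009), moment-matching lower bounds (Birgé & Massart, 1995; Wang et al., 2008), continuation (Allgower & Georg, 1990), and Newton-type steps under an error bound (Yamashita & Fukushima, 2001).

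## 2 SETUP: LABEL QUERIES AND RECOVERY RISK

Let $z=(z_1,\dots,z_B)$ with $B\ge2$ and $z_b\in\mathbb R^{d_b}$. Write $d(S)=\sum_{b\in S}d_b$ and $n=d([B])$. The observation is $x=f(z)\in\mathbb R^n$. Task $t\in[T]$ has a nonempty support $S_t\subseteq[B]$, a strength $\beta_t\in(0,1]$, and a signature

$$q_t(x)=g_t(z_{S_t})\in\mathbb R^{m_t},\qquad m_t\ge d(S_t).$$

A label of task $t$ at $x$ is either Gaussian with mean $\beta_tq_t(x)$ and identity covariance, or categorical with reference-class log odds $\beta_tq_t(x)$. We treat the observation itself as a free, noiseless task $0$, with $S_0=[B]$, $g_0=f$ and $q_0(x)=x$.

**The model class.** Fix $K\ge2$, $s_0>1$ and $s_1,\dots,s_T\ge1$. The class $\mathcal M$ consists of all $(g_0,\dots,g_T)$ such that each $g_t$ is $K$-bi-Lipschitz, $\|g_t(0)\|\le K$, and

$$\|Dg_t\|_{C^{s_t-1}}\le K\quad\text{whenever }s_t>1.$$

For an integer $i\ge0$ and $\alpha\in(0,1]$, the $C^{i+\alpha}$ norm is the maximum of the sup norms of the derivatives through order $i$ and the $\alpha$-Hölder seminorm of the last one. Derivatives carry operator norms.

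If a head is assumed smoother than the mixing map, meaning $s_t>s_0$, we require $m_t=d(S_t)$. Such heads and $f$ are bijections, by invariance of domain. We use the standard fact that derivative bounds of this form are preserved, up to constants, by composition and by inversion of bi-Lipschitz bijections.

**Learners and risk.** A learner knows the class. It repeatedly chooses a task and an input, using past answers, and receives a fresh label. It may request at most $N_t$ labels of task $t$. It returns an encoder $\hat h$ for a target block $b$. Let $X$ be uniform on $Q=[-1,1]^n$ and $Z=f^{-1}(X)$. The loss and minimax risk are

$$\ell_b(\hat h)=\inf_\phi\ \mathbb E_X\|\hat h(X)-\phi(Z_b)\|^2,\qquad \mathcal R_b(N)=\inf_{\text{learners}}\ \sup_{\mathcal M}\ \mathbb E\,\ell_b(\hat h).$$

Here $\phi$ ranges over $\Lambda$-bi-Lipschitz maps from the range of $Z_b$ into $\mathbb R^{d_b}$, with $\Lambda=2K^2$. The loss dominates the specificity $\mathbb E\|\hat h-\mathbb E[\hat h\mid Z_b]\|^2$. It also penalizes collapsed encoders, because $\phi$ must be invertible.

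In Sections 3 and 4, constants depend on the dimensions, $T$, $K$ and the $s_t$. They never depend on the budgets or strengths.

**Measuring a signature.** For $r\le1$ and $\delta\le1/2$,

$$O\big(m_t\,\beta_t^{-2}r^{-2}\log(m_t/\delta)\big)\tag{1}$$

Gaussian labels at $x$ estimate $q_t(x)$ within $r$ with probability $1-\delta$. For categorical labels with class probabilities at least $p_{\min}$, Hoeffding's inequality for the class frequencies gives the same bound times $p_{\min}^{-2}$. On any fixed ball, $p_{\min}$ is bounded below over $\mathcal M$.

## 3 THE RISK ALLOWED BY A FINITE LABEL BUDGET

Call $I_t=N_t\beta_t^2$ the information in task $t$. Renumber the tasks so that those containing $b$ are $1,\dots,k$, with $I_1\ge\dots\ge I_k$. For $0\le j\le k$ define

$$A_j=S_0\cap\dots\cap S_j,\qquad \sigma_j=\max(s_0,\dots,s_j).\tag{2}$$

Thus $A_j$ is the set of blocks that the first $j$ tasks still allow to mix into $b$.

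**Theorem 1 (Minimax allocation law).** *If $A_k\ne\{b\}$, then $\mathcal R_b(N)\asymp1$. Otherwise let $J$ be the first index with $A_J=\{b\}$. Then*

$$\mathcal R_b(N)\ \asymp\ \max_{1\le j\le J}\ (1+I_j)^{-\frac{2\sigma_{j-1}}{2\sigma_{j-1}+d(A_{j-1})}}.\tag{3}$$

We prove the lower bound below and the upper bound in Section 4. Put

$$\gamma_j=2+d(A_{j-1})/\sigma_{j-1}.$$

The theorem says that risk of order $\varepsilon^2$ is attainable exactly when $I_j\gtrsim\varepsilon^{-\gamma_j}$ for every $j\le J$, for small $\varepsilon$. The exponents $\gamma_j$ are nonincreasing.

**Corollary 2 (Optimal acquisition).** *Suppose a label of task $t$ costs $p_t>0$, and the supports containing $b$ intersect in $\{b\}$. Order these tasks by increasing $p_t/\beta_t^2$, and define $J$ and $\gamma_j$ from this order. For $\varepsilon$ below a constant, the least budget that guarantees risk $\varepsilon^2$ is of order*

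$$\max_{j\le J}\ p_j\beta_j^{-2}\varepsilon^{-\gamma_j}.$$

*Proof.* A learner with total budget $W$ obeys $N_t\le W/p_t$, and it can afford $N_t=W/(Tp_t)$. Both allocations have the stated order. Apply Theorem 1 to each. □

**When a third outcome helps.** Anonymous (2026) studies three scalar factors and the three pair supports. Give two tasks unit strength and $N$ labels each. Give the third strength $\beta$ and $N_3\le N$ labels. Let $s_0=s$ and $s_t\le s$. For either factor in the third support, Eq. (3) becomes

$$\mathcal R_b\asymp N^{-2s/(2s+3)}+(1+N_3\beta^2)^{-s/(s+1)}.$$

The third task starts to help when $N_3\beta^2$ exceeds a constant. It stops improving the rate at $N_3\beta^2\asymp N^{(2s+2)/(2s+3)}$. For fixed $\beta$, a vanishing share of the budget therefore suffices for separation.

### 3.1 THE LOWER BOUND

Fix $j\le J$ and write $A=A_{j-1}$, $d=d(A)$, $\sigma=\sigma_{j-1}$ and $I=I_j$. If $A_k\ne\{b\}$, take $j=k+1$ and $I=0$ instead. In both cases $A$ contains $b$ and some block $c\ne b$.

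**Construction.** Let $\lambda^{-1}=\lceil8(1+I)^{1/(2\sigma+d)}\rceil$. Tile $[0,1]^d$ by $M=\lambda^{-d}\ge64$ cubes of side $\lambda$, with lower corners $u_i$. Fix a nonzero smooth $\psi$ supported in $(0,1)^d$ with $|\psi|\le1$. Let $e$ be the first coordinate vector of block $b$. For $\omega\in\{0,1\}^M$ put

$$V_\omega(x_A)=\theta\lambda^\sigma\sum_i\omega_i\,\psi\Big(\frac{x_A-u_i}{\lambda}\Big),\qquad F_\omega(x)=x+V_\omega(x_A)e,$$

where $\theta$ is a small constant. Set $f=F_\omega^{-1}$.

Each task $1\le t<j$ contains $A$, so $F_\omega$ restricts to a bijection of $\mathbb R^{d(S_t)}$. Let $g_t$ be the inverse of this bijection, padded with zeros. Let every other head be the identity, padded with zeros. Since $\|V_\omega\|_{C^\sigma}\lesssim\theta$ and $\sigma\ge s_0,\dots,s_{j-1}$, these models lie in $\mathcal M$ for small $\theta$.

**Information.** The signatures of tasks $t<j$ do not depend on $\omega$. Neither do those of tasks omitting $b$. Each remaining task has information at most $I$, and its signature is within $\theta\lambda^\sigma$ of that for $\omega=0$.

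For both label types, the Kullback–Leibler divergence is at most half the squared distance between natural parameters. The chain rule therefore bounds the divergence between the transcripts of any adaptive learner:

$$\mathrm{KL}(P_\omega\|P_0)\le TI\theta^2\lambda^{2\sigma}/2\le T\theta^2M/2.\tag{4}$$

**Separation.** We must check that changing $\phi$ cannot absorb the perturbation. Each $F_\omega$ maps $Q$ onto itself with Jacobian determinant at least $1/2$. For admissible $\phi,\phi'$, let

$$\Delta=\|\phi\circ F_{\omega,b}-\phi'\circ F_{\omega',b}\|_2,$$

with norms taken under uniform probability measures. On the half of $Q$ where the first coordinate of $x_c$ is negative, both perturbations vanish. Hence $\|\phi-\phi'\|_2\le\sqrt2\Delta$ on $[-1,1]^{d_b}$. A change of variables gives $\|(\phi-\phi')\circ F_{\omega',b}\|_2\le2\Delta$. Consequently

$$\|V_\omega-V_{\omega'}\|_2\le\Lambda\|\phi\circ F_{\omega,b}-\phi\circ F_{\omega',b}\|_2\le3\Lambda\Delta.\tag{5}$$

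The Varshamov–Gilbert bound supplies at least $2^{M/8}$ strings with pairwise Hamming distance at least $M/8$. For two such strings, the left side of Eq. (5) is $\gtrsim\lambda^\sigma$. So there is a constant $c_1>0$ such that no encoder has loss below $c_1\lambda^{2\sigma}$ under two of these models. An encoder with smaller loss therefore determines $\omega$.

By Fano's inequality and Eq. (4), every estimator of $\omega$ has average error probability at least

$$1-\frac{T\theta^2M/2+\log2}{(M/8)\log2}\ge\frac12$$

for small $\theta$. Thus $\mathcal R_b(N)\gtrsim\lambda^{2\sigma}\asymp(1+I)^{-2\sigma/(2\sigma+d)}$. □

## 4 ATTAINING THE RATE BY TASK MATCHING

The estimator removes nuisance blocks in stages, passing from $z_{A_{j-1}}$ to $z_{A_j}$. In suitable coordinates this passage is a smooth function of only $d(A_{j-1})$ variables. The difficulty is to evaluate it without learning $q_j$, which is a function of $n$ variables. We do so by matching signatures at a few inputs.

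### 4.1 APPROXIMATE MATCHES ARE CLOSE TO EXACT ONES

A *matching system* is a multigraph with $\nu$ vertices whose edges carry tasks. A configuration $y$ places an input $y_u\in\mathbb R^n$ at each vertex $u$. Some vertices are pinned. The distance between configurations is the largest distance at a vertex. The residual is

$$\operatorname{res}(y)=\max_{\text{edges }(u,u',t)}\|q_t(y_u)-q_t(y_{u'})\|.$$

Two vertices are *$c$-connected* if they are joined by a path whose tasks all contain block $c$. The pins are *consistent* if, for every $c$, any two $c$-connected pins have the same latent block $c$.

**Lemma 3 (Repair).** *A configuration with consistent pins is within $K^2\sqrt B\,\nu\operatorname{res}(y)$ of one with the same pins and zero residual.*

*Proof.* For each $c$, choose a representative of every $c$-connected class, taking a pin when there is one. At each vertex, replace latent block $c$ by that of its representative. The pins do not move. The endpoints of each edge now agree on the support of its task, so the residual is zero.

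In the original configuration, block $c$ changes by at most $K\operatorname{res}(y)$ along an edge whose task contains $c$. Each replacement therefore moves a block by at most $\nu K\operatorname{res}(y)$. Sum the squares over blocks and apply $f$. □

### 4.2 COORDINATES FROM A PILOT OF CONSTANT ACCURACY

Let $(\hat g_t)\in\mathcal M$ be a pilot model, with mixing map $\hat f$ and signatures $\hat q_t$. Put $L=K^2$, so that $\Lambda=2L$.

For $0\le j\le J$, let $a(j)$ be the first index $a\le j$ with $s_a=\sigma_j$. Either $a(j)=0$ or $s_{a(j)}>s_0$, so the corresponding true and pilot maps are bijections. With $a=a(j)$, define

$$\Phi_j(v)=\big[g_a^{-1}(\hat g_a(v,0))\big]_{A_j},\qquad v\in\mathbb R^{d(A_j)}.$$

Here $(v,0)$ has zeros in the blocks $S_a\setminus A_j$. The map $\Phi_j$ is $L$-Lipschitz, satisfies $\|\Phi_j(0)\|\le2L$, and has derivative bounded in $C^{\sigma_j-1}$. The learner does not know $\Phi_j$, but it knows the signature $\hat g_a(v,0)$ that defines it.

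**Lemma 4 (Pilot coordinates).** *For every $R$ there are constants $R'$ and $\eta>0$ with the following property. If*

$$\|\hat q_t(x)-q_t(x)\|\le\eta\qquad\text{for all }\|x\|\le R',\ t\le J,\tag{6}$$

*then $\|v-v'\|\le\Lambda\|\Phi_j(v)-\Phi_j(v')\|$ whenever $j\le J$ and $\|v\|,\|v'\|\le R$.*

*Proof.* Write $A=A_j$, $a=a(j)$, $H=\hat g_a^{-1}\circ g_a$ and $G=\hat f^{-1}\circ f$. All points below have norm bounded in terms of $R$ and $K$. Choose $R'$ so that Eq. (6) applies to the corresponding inputs.

Suppose $z_A=z'_A$. Pass from $z$ to $z'$ in $j$ steps, where step $i$ changes the remaining blocks outside $S_i$. This step fixes $q_i$, so it changes $\hat q_i$ by at most $2\eta$. Since $\hat q_i(f(z))=\hat g_i(G_{S_i}(z))$, it changes $G_A$ by at most $2K\eta$. Eq. (6) also gives $\|H(z_{S_a})-G_{S_a}(z)\|\le K\eta$. Hence

$$\|H_A(z_{S_a})-H_A(z'_{S_a})\|\le(2J+2)K\eta.$$

The derivative $DH$ is $\alpha$-Hölder with a uniform constant $C$, where $\alpha=\min(s_0-1,1)$. For a unit vector $e$ with $e_A=0$, a difference quotient of step $\lambda\le1$ gives

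$$\|DH_A\,e\|\le(2J+2)K\eta/\lambda+C\lambda^\alpha.$$

Choose $\lambda$ and then $\eta$ to make this at most $1/(2L)$.

Now let $\zeta=H^{-1}(v,0)$ and $\zeta'=H^{-1}(v',0)$. Move from $\zeta$ to $\zeta'$ by changing first the blocks outside $A$ and then those in $A$. This gives

$$\|v-v'\|\le\frac{\|\zeta-\zeta'\|}{2L}+L\|\zeta_A-\zeta'_A\|\le\frac{\|v-v'\|}2+L\|\Phi_j(v)-\Phi_j(v')\|.\qquad\square$$

Assume Eq. (6). By the inverse function theorem, $\Phi_j$ maps the open ball of radius $R$ onto an open set. It maps the boundary sphere to distance at least $R/\Lambda$ from $\Phi_j(0)$. Its image therefore contains the open ball of radius $R/\Lambda$ about $\Phi_j(0)$. So the *transition*

$$\rho_j(v)=\Phi_j^{-1}\big([\Phi_{j-1}(v)]_{A_j}\big)$$

is defined, with $\|\rho_j(v)\|\le\Lambda L(\|v\|+4)$, whenever this bound is less than $R$.

Choose a cube $D_0$ containing $\hat f^{-1}(Q)$ for every admissible $\hat f$. Use the preceding bound to choose cubes $D_j\subset\mathbb R^{d(A_j)}$ with $\rho_j(D_{j-1})\subseteq D_j$. These cubes depend only on the class, and we take $R$ large enough to contain them.

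On $D_{j-1}$, the transition $\rho_j$ is $\Lambda L$-Lipschitz and has bounded $C^{\sigma_{j-1}}$ norm. Since $\Phi_0=f^{-1}\circ\hat f$, the transitions telescope:

$$\rho_J\circ\dots\circ\rho_1\circ\hat f^{-1}(x)=\Phi_J^{-1}(z_b),\qquad x\in Q.\tag{7}$$

The right side is an admissible reparametrization of $z_b$. Pilot error thus changes only which reparametrization is estimated, and contributes no bias.

### 4.3 EVALUATING A TRANSITION

**Lemma 5 (Evaluation at the parametric rate).** *Let $R$ be a sufficiently large constant. Given $v\in D_{j-1}$ and $\varepsilon\le1/2$, a procedure using $O(\beta_t^{-2}\varepsilon^{-2})$ labels of each task $1\le t\le j$ returns an estimate $\hat w$. If Eq. (6) holds, then $\mathbb E\|\hat w-\rho_j(v)\|^2\lesssim\varepsilon^2$.*

*Proof.* Let $a=a(j-1)$ and $a'=a(j)$. We solve the following equations for $y=(y_0,\dots,y_j,w)\in(\mathbb R^n)^{j+1}\times\mathbb R^{d(A_j)}$:

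$$q_a(y_0)=\hat g_a(v,0),\qquad q_t(y_{t-1})=q_t(y_t)\quad(1\le t\le j),\qquad q_{a'}(y_j)=\hat g_{a'}(w,0).\tag{8}$$

Let $\operatorname{res}(y)$ be the largest discrepancy. It is $2K^2$-Lipschitz in $y$.

*An error bound.* We claim that every $y$ with $\|w\|\le R$ is within $\kappa\operatorname{res}(y)$ of an exact solution whose last entry is $\rho_j(v)$. The constant $\kappa$ does not depend on $R$.

Since $g_a$ and $g_{a'}$ are onto, $\hat g_a(v,0)$ and $\hat g_{a'}(w,0)$ are true signatures of some inputs. Pinning these inputs makes Eq. (8) a matching system on a path with $j+2$ edges. The supports along the path intersect in $A_j$. At its two ends, the latent blocks in $A_j$ are $\Phi_j(\rho_j(v))$ and $\Phi_j(w)$. They differ by at most $(j+2)K\operatorname{res}(y)$. Lemma 4 then gives

$$\|w-\rho_j(v)\|\le\Lambda(j+2)K\operatorname{res}(y).$$

Replace $w$ by $\rho_j(v)$. The residual grows by at most a constant factor, and the pins become consistent. Lemma 3 proves the claim.

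*The search.* Let $r_0\ge1$ be a constant bounding $\operatorname{res}(0)$ over all models, pilots and $v\in D_{j-1}$. Put $r_i=2^{-i}r_0$, and let $i_*$ be the first index with $r_{i_*}\le\varepsilon$. Fix a finite $1/(16K^2)$-net $\mathcal N$ of the ball of radius $\kappa$ in configuration space.

Start at $y^0=0$. In round $i=0,\dots,i_*-1$, estimate the residual of every candidate in $y^i+r_i\mathcal N$ within $r_i/8$, with total failure probability $8^{i-i_*}$. Let $y^{i+1}$ be the candidate with the smallest estimate. All candidates have norm at most $2\kappa r_0$, and we take $R$ larger than this.

Suppose $\operatorname{res}(y^i)\le r_i$. By the error bound, some candidate has residual at most $r_i/8$. If round $i$ succeeds, then $\operatorname{res}(y^{i+1})\le3r_i/8\le r_{i+1}$.

Return the last entry of $y^{i_*}$. If no round fails, its error is at most $\kappa\varepsilon$. If round $i$ is the first to fail, the last entry of $y^i$ has error at most $\kappa r_i$. All subsequent moves total at most $2\kappa r_i$. Hence

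$$\mathbb E\|\hat w-\rho_j(v)\|^2\le\kappa^2\varepsilon^2+\sum_{i<i_*}8^{i-i_*}\cdot9\kappa^2\,4^{i_*-i}\varepsilon^2\le10\kappa^2\varepsilon^2.$$

By Eq. (1), the number of labels of task $t$ is $\lesssim\beta_t^{-2}\sum_{i<i_*}r_i^{-2}(i_*-i)\lesssim\beta_t^{-2}\varepsilon^{-2}$. □

### 4.4 THE UPPER BOUND

**Proposition 6 (Staged estimator).** *For $\varepsilon\le1/2$, some learner has risk $O(\varepsilon^2)$ and uses $O(\beta_j^{-2}\varepsilon^{-\gamma_j})$ labels of each task $j\le J$. Its queries lie in a ball of constant radius.*

*Proof.* Fix $R$ as above, and take $R'$ and $\eta$ from Lemma 4. Put $\eta_0=\eta/(2+2K^2)$. Measure $q_1,\dots,q_J$ within $\eta_0$ on a finite $\eta_0$-net of the ball of radius $R'$, with total failure probability $\varepsilon^2$. This takes $O(\beta_t^{-2}\log(1/\varepsilon))$ labels per task.

Choose as pilot any model in $\mathcal M$ that fits these measurements within $\eta_0$, or a fixed model if none does. Reporting the measurements on a fine lattice makes this choice measurable. Signatures are $K^2$-Lipschitz, so Eq. (6) holds when the measurements succeed. Condition on such a pilot.

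For each $j$, divide $D_{j-1}$ into cubes of side comparable to $\varepsilon^{1/\sigma_{j-1}}$. On each cube use tensor-product Lagrange interpolation of degree $\lceil\sigma_{j-1}\rceil$. There are $O(\varepsilon^{-d(A_{j-1})/\sigma_{j-1}})$ nodes. The interpolant of $\rho_j$ has uniform error $O(\varepsilon)$, and the interpolation weights at any point have bounded absolute sum.

Apply Lemma 5 at every node with fresh labels. Interpolate the estimates and project onto $D_j$ to obtain $\hat\rho_j$. By Minkowski's inequality,

$$\sup_{v\in D_{j-1}}\mathbb E\|\hat\rho_j(v)-\rho_j(v)\|^2\lesssim\varepsilon^2.\tag{9}$$

Return $\hat h=\hat\rho_J\circ\dots\circ\hat\rho_1\circ\hat f^{-1}$. Fix $x\in Q$, and let $E_j$ be the root mean squared error after $j$ stages, so $E_0=0$. Given the pilot, $\hat\rho_j$ is independent of the earlier stages. Eq. (9) therefore gives $E_j\le C\varepsilon+\Lambda LE_{j-1}$. By Eq. (7),

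$$\sup_{x\in Q}\mathbb E\|\hat h(x)-\Phi_J^{-1}(z_b)\|^2\lesssim\varepsilon^2.\tag{10}$$

If the pilot fails, $\hat h$ still takes values in $D_J$, so its loss is bounded. This event adds $O(\varepsilon^2)$ to the risk.

Stage $j$ uses $O(\beta_t^{-2}\varepsilon^{-\gamma_j})$ labels of each task $t\le j$ and none of later tasks. The $\gamma_j$ are nonincreasing, so task $t$ is used $O(\beta_t^{-2}\varepsilon^{-\gamma_t})$ times in total. □

*Proof of the upper bound in Theorem 1.* The zero encoder has bounded loss, so $\mathcal R_b\lesssim1$ always. Let $\varepsilon_*^2$ be the right side of Eq. (3), so that $1+I_j\ge\varepsilon_*^{-\gamma_j}$ for $j\le J$. Take $\varepsilon=C\varepsilon_*$ for a large constant $C$. If $\varepsilon>1/2$, use the zero encoder. Otherwise the learner of Proposition 6 fits within the budgets. □

Eq. (10) is pointwise in $x$. The upper bound therefore holds for every test distribution on $Q$, however strongly it couples the blocks.

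## 5 A FAILURE WITNESS FOR RANDOM EXAMPLES

Choosing inputs does not improve the minimax rate of Hölder regression (Castro et al., 2005). For block recovery it can remove the ambient dimension from the rate.

Take three scalar blocks and a fourth of dimension $n-3$. Let $S_1=\{1,2\}$ and $S_2=\{1,3\}$ be three-class tasks, with $s_0=s$, $s_1=s_2=1$ and fixed strengths. Suppose task 1 has unlimited labels and task 2 has $N$. Theorem 1 gives risk of order $N^{-s/(s+1)}$ for block 1.

In contrast, the signature $q_2$ cannot be estimated with squared error below order $N^{-2s/(2s+n)}$. This follows from the argument of Section 3.1, with block 3 perturbed by a function of all $n$ coordinates. The fractional-cover bound of Anonymous (2026) contains this signature error, so it is polynomially larger than the optimal risk.

**Theorem 7 (Random examples pay for the ambient dimension).** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge\sqrt n$ and $\beta_2\le c_0/R$. Let $\mu$ have a bounded density on the ball of radius $R$. Suppose a learner knows $q_1$ exactly and receives one label of task 2 at each of $N$ independent draws from $\mu$. Its worst-case risk for block 1 is at least $c_2N^{-8s/n}$, where $c_2>0$ does not depend on $N$.*

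The ball may contain every input queried in Proposition 6. Risk $\varepsilon^2$ thus requires at least order $\varepsilon^{-n/(4s)}$ random examples, against order $\varepsilon^{-2-2/s}$ chosen labels.

*Proof.* Let $W$ be the Jacobian at zero of the map from log odds to the two non-reference class probabilities. Put $\chi=c_0/R$. On the disc of radius $2R$, define $g_2$ by requiring these probabilities to equal

$$(\tfrac13,\tfrac13)+\beta_2W\,(z_1+\chi z_3^2,\ z_3).\tag{11}$$

For small $c_0$ this is well defined, with $g_2(0)=0$ and $\|Dg_2-\mathrm{Id}\|\le1/2$. Extend $g_2-\mathrm{id}$ to the plane by composing it with the projection onto the disc. The resulting head is 2-bi-Lipschitz. All models below use it.

Choose a smooth $\psi$ supported in $(-1,1)^n$ with $\sum_{i\in\mathbb Z^n}\psi(\cdot-i)^2=1$. For independent uniform signs $\omega_i$ and $\lambda\le1$, put $\xi(x)=\sum_i\omega_i\psi(x/\lambda-i)$. Then $\mathbb E\xi(x)=0$ and $\mathbb E\xi(x)^2=1$. With $\tau=\theta\lambda^s$, compare the inverse mixing maps

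$$F_\omega(x)=x+\tau\,\xi(x)\sin(x_2)\,e_3,\qquad F'(x)=x+\chi\tau^2\sin^2(x_2)\,e_1.$$

In each model choose $g_1$ so that $q_1(x)=(x_1,x_2)$. For a small constant $\theta$, all these models lie in $\mathcal M$.

Under $F_\omega$, the average of $(z_1+\chi z_3^2,z_3)$ over the signs is

$$\big(x_1+\chi x_3^2+\chi\tau^2\sin^2x_2,\ x_3\big).$$

This is exactly its value under $F'$. By Eq. (11), a single label has the same law under the mixture over $\omega$ as under $F'$.

If the sampled inputs are pairwise at least $2\lambda$ apart in sup norm, they involve disjoint sets of signs. The joint label laws then coincide as well. This condition fails with probability at most $N^2(4\lambda)^n\|d\mu/dx\|_\infty$. Choose $\lambda\asymp N^{-2/n}$ to make that at most $1/2$. The two experiments are then within $1/2$ in total variation.

Under every $F_\omega$, block 1 equals $x_1$. For admissible $\phi$ and $\phi'$, conditioning on $X_1$ gives

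$$\mathbb E\big|\phi(X_1)-\phi'(X_1+\chi\tau^2\sin^2X_2)\big|^2\ge\Lambda^{-2}\chi^2\tau^4\operatorname{Var}(\sin^2X_2).$$

So the two losses of any encoder sum to at least a constant times $\tau^4$. With the total variation bound, the worst-case risk is at least a constant times $\tau^4\asymp N^{-8s/n}$. □

## 6 COMPUTING AND CERTIFYING BLOCKS IN POLYNOMIAL TIME

The first term of Eq. (3) involves $n$ because the learner must return an encoder on all of $Q$. Recovering the blocks of a given input is much cheaper. For $x=f(z)$ and $x'=f(z')$, define

$$\operatorname{swap}_b(x,x')=f(z_b,z'_{-b}).$$

For fixed $x'$, this is a $K$-bi-Lipschitz function of $z_b$ alone, and hence a representation of block $b$.

Let $C_b=\{t\in[T]:b\in S_t\}$. A pattern is *identifying* if $\bigcap_{t\in C_b}S_t=\{b\}$ for every $b$, where an empty intersection is $[B]$. This condition is necessary and sufficient for universal block identification from population signatures (Anonymous, 2026, Corollary 2). It also suffices for efficient computation.

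**Theorem 8 (Polynomial-time block exchange).** *Suppose the pattern is identifying, $s_0,\dots,s_T\ge2$, and labels are Gaussian. There is an algorithm that knows only $n$, $K$ and the strengths, and has the following guarantee for $\varepsilon,\delta\le1/2$. With probability $1-\delta$, it recovers the supports and block dimensions up to relabelling, and computes $\operatorname{swap}_b(x,x')$ within $\varepsilon$ for given $b,x,x'$. It uses at most*

$$\operatorname{poly}\big(n,T,\max_tm_t,K,\|x-x'\|\big)\cdot\beta_t^{-2}\varepsilon^{-2}\log(1/\delta)$$

*labels of task $t$. Its number of arithmetic operations is polynomial in these bounds.*

By Eq. (1), the theorem also holds for categorical labels with an extra factor $p_{\min}^{-2}$, given a probability floor on the queried inputs.

*Proof.* Each $q_t$ is $K^2$-Lipschitz, and $Dq_t$ is $M$-Lipschitz with $M=2K^5$. Forward differences of step $\lambda$, from values measured within $\eta$, estimate $Dq_t$ within $\sqrt n(M\lambda/2+2\eta/\lambda)$. Any inverse-polynomial Jacobian accuracy therefore has polynomial label cost.

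*Step 1: the supports.* Let $W=D(f^{-1})(0)$, and let $\mathcal V(S)$ be the span of its rows in the blocks $S$. The matrix $Dq_t(0)$ has row space $\mathcal V(S_t)$, and its nonzero singular values are at least $K^{-2}$. Thresholding the singular values of its estimate gives the orthogonal projector $P_t$ onto $\mathcal V(S_t)$ within $1/(4TK^4)$.

For $U\subseteq[T]$, put $S_U=\bigcap_{t\in U}S_t$. As in the linear estimator of Anonymous (2026), the matrix $M_U=\sum_{t\in U}(\mathrm{Id}-P_t)$ has kernel $\mathcal V(S_U)$. For $v=W^\top w$,

$$v^\top M_Uv\ge K^{-2}\sum_{t\in U}\|w_{S_t^c}\|^2\ge K^{-2}\|w_{S_U^c}\|^2\ge K^{-4}\operatorname{dist}(v,\mathcal V(S_U))^2.$$

So $d(S_U)$ is the number of eigenvalues of the estimated $M_U$ below $K^{-4}/2$, simultaneously for all $U$.

We recover the pattern by prefix splitting, as Chakrabarty & Huang (2015) do for coverage functions. For $U\subseteq[i]$, let $\pi_i(U)$ be the total dimension of the blocks with $C_b\cap[i]=U$. Then

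$$d(S_U)=\sum_{U\subseteq U'\subseteq[i]}\pi_i(U').$$

At most $n$ sets have $\pi_{i-1}>0$. Only their at most $2n$ extensions can have $\pi_i>0$. Solve for these extensions in order of decreasing size, starting the recursion from $\pi_0(\varnothing)=n$. The sets $C_b$ of an identifying pattern are distinct, so $\pi_T$ lists them with their dimensions.

*Step 2: a system that forces the swap.* For each block $c$, choose at most $B-1$ tasks whose supports intersect in $\{c\}$. Take a free central vertex, a first pin that will be moved to $x$, and a second pin at $x'$. For each $c$, add a path carrying the chosen tasks, with new interior vertices. It joins the centre to the first pin if $c=b$, and to the second pin otherwise. There are at most $B^2$ vertices.

The tasks on path $c$ all contain a block $c'$ only when $c'=c$. So the two pins are not $c$-connected for any $c$, and they are consistent wherever they are placed. In an exact solution, the centre is the swap of the two pins. Lemma 3 applies with constant $\kappa=K^2B^3$.

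*Step 3: halving the residual.* Suppose $\operatorname{res}(y)\le r\le r_*$, where $r_*=1/(32M\kappa^2)$. At every vertex, estimate the signatures within $r/64$ and their Jacobians within $1/(64\kappa)$. Consider displacements $\Delta$ that fix the pins and have $\|\Delta\|\le\kappa r$. Let $\widehat{\operatorname{res}}(\Delta)$ be the residual computed from the estimated first-order expansions. Then

$$\big|\widehat{\operatorname{res}}(\Delta)-\operatorname{res}(y+\Delta)\big|\le2\Big(\frac r{64}+\frac r{64}+\frac{M\kappa^2r^2}2\Big)<\frac r8.$$

By Lemma 3, the minimum of $\widehat{\operatorname{res}}$ is at most $r/8$. The function $\widehat{\operatorname{res}}$ is convex and Lipschitz on a product of balls of radius $\kappa r$. Projected subgradient descent minimizes it within $r/8$ in polynomially many steps. The resulting configuration has residual at most $3r/8\le r/2$.

*Step 4: continuation.* Start with every vertex at $x'$, where the residual is zero. Move the first pin toward $x$ by at most $r_*/(2K^2)$. This raises the residual by at most $r_*/2$, and Step 3 with $r=r_*$ restores it to at most $r_*/2$. After $\lceil2K^2\|x-x'\|/r_*\rceil$ moves, the pin reaches $x$. Now repeat Step 3, halving $r$ each time, until the residual is at most $\varepsilon/\kappa$. By Lemma 3, the centre is within $\varepsilon$ of the swap.

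Allow failure probability $\delta/3$ in Step 1, and divide another $\delta/3$ equally among the moves. Allow $2^{-i}\delta/3$ in the $i$th halving from the end. Summing Eq. (1) gives the label bound. □

**Random examples cannot do this.** Take identity heads. Compare $f=\mathrm{id}$ with the model whose inverse adds $\theta\,x_{c,1}\psi(\|x\|^2)$ to the first coordinate of block $b$. Here $c\ne b$, and $\psi$ is a smooth cutoff equal to one on $[0,1/4]$ and zero beyond $1$. For smoothness two, $\theta$ can be an absolute constant. At $x=e_{c,1}/2$ and $x'=0$, the two swaps differ by $\theta/2$. The models agree outside the unit ball, which a uniform point of $Q$ hits with probability less than $2^{3-n}$. Constant accuracy therefore requires $\Omega(2^n)$ such examples.

**Corollary 9 (Label-only certificate).** *Assume the conditions of Theorem 8. Let $X,X'$ be independent draws from any distribution whose support has diameter $D$. Let $h$ be any $L_h$-Lipschitz encoder, and define*

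$$\Sigma_b(h)=\mathbb E\|h(X)-h(\operatorname{swap}_b(X,X'))\|^2.$$

*Then $\mathbb E\|h-\mathbb E[h\mid Z_b]\|^2\le\Sigma_b(h)$. If $Z_b$ is independent of $Z_{-b}$, the left side equals $\Sigma_b(h)/2$. From unlabelled draws, evaluations of $h$ and task labels, $\Sigma_b(h)$ can be estimated within $\varepsilon$ with probability $1-\delta$. The cost is polynomial in $n,T,\max_tm_t,K,D,L_h,\max_t\beta_t^{-1},1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* For fixed $X'$, the term $h(\operatorname{swap}_b(X,X'))$ is a function of $Z_b$. It cannot predict $h(X)$ better than the conditional mean does, which gives the inequality. Under independence, the two terms in $\Sigma_b$ are independent and identically distributed given $Z_b$. This gives the equality.

The integrand lies in $[0,(L_hK^2D)^2]$. By Hoeffding's inequality, polynomially many pairs estimate its mean within $\varepsilon/2$. Compute their swaps to inverse-polynomial accuracy by Theorem 8, so that each term changes by at most $\varepsilon/2$. A union bound completes the proof. □

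The quantity $\Sigma_b$ is an interventional score in the spirit of Suter et al. (2019), whose estimator uses ground-truth factors. Here task labels replace those factors. The certificate needs no fitted heads, population signature errors, supplied supports or density-ratio bound.

## 7 SCOPE

**Access to labels.** The upper bounds assume that the learner can present a chosen input and obtain conditionally independent repeated labels. This suits simulators, designed experiments and invertible generative models. It need not suit a fixed clinical archive. Theorem 7 shows that the distinction changes the rate, but we do not determine the exact rate for random examples.

**Limitations.** Signatures must be injective on their supports, and the mixing map must be invertible. The regularity bounds and task strengths are known. The constants in Theorem 1 may be exponential in the dimension, and its pilot fit is not claimed to be efficient. Only Section 6 makes computational claims. The lower bound permits dependent blocks, and imposing independence may lower the risk for some patterns. The results are theoretical, and we report no experiments.

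## 8 CONCLUSION

When examples can be chosen, each task pays only for the ambiguity left by the tasks with more information. This rule determines the minimax risk of every allocation and the order of the least acquisition cost. Matching signatures attains it without learning the scarce tasks. The same method turns every identifying pattern into a polynomial-time procedure for computing latent blocks and certifying an encoder.

## REFERENCES

Eugene Allgower and Kurt Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

Anonymous. Which tasks identify a representation? Specificity bounds and task acquisition. Submitted to ICLR 2027, 2026.

Lucien Birgé and Pascal Massart. Estimation of integral functionals of a density. *The Annals of Statistics*, 23(1), 1995.

Tony Cai, Abhinav Chakraborty, and Samory Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

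Rui Castro, Rebecca Willett, and Robert Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems*, 2005.

Deeparnab Chakrabarty and Zhiyi Huang. Recognizing coverage functions. *SIAM Journal on Discrete Mathematics*, 29(3), 2015.

Yifang Chen, Kevin Jamieson, and Simon Du. Active multi-task representation learning. In *International Conference on Machine Learning*, 2022.

Yuwen Jiang. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850, 2026.

Sébastien Lachapelle, Tristan Deleu, Divyat Mahajan, Ioannis Mitliagkas, Yoshua Bengio, Simon Lacoste-Julien, and Quentin Bertrand. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. In *International Conference on Machine Learning*, 2023.

Inbeom Lee, Tongtong Jin, and Bryon Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

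R. Duncan Luce and John Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1(1), 1964.

Qi Lyu and Xiao Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. In *International Conference on Machine Learning*, 2022.

Kwanyoung Park, Kevin Frans, and Pieter Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

Rui Shu, Yining Chen, Abhishek Kumar, Stefano Ermon, and Ben Poole. Weakly supervised disentanglement with guarantees. In *International Conference on Learning Representations*, 2020.

Raphael Suter, Đorđe Miladinović, Bernhard Schölkopf, and Stefan Bauer. Robustly disentangled causal mechanisms: Validating deep representations for interventional robustness. In *International Conference on Machine Learning*, 2019.

Alexandre Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

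Lie Wang, Lawrence Brown, Tony Cai, and Michael Levine. Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36(2), 2008.

Nobuo Yamashita and Masao Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 15, 2001.

Dingling Yao, Danru Xu, Sébastien Lachapelle, Sara Magliacane, Perouz Taslakian, Georg Martius, Julius von Kügelgen, and Francesco Locatello. Multi-view causal representation learning with partial observability. In *International Conference on Learning Representations*, 2024.

Yujia Zheng, Fan Feng, Yuke Li, Shaoan Xie, Kevin Murphy, and Kun Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026.
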